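\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\multi}{{\underline{\ell}}}
\newcommand{\Poinc}{C_{\mathrm{P}}}
\newcommand{\Cs}{\mathcal{C}^s}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Sensitivity Analysis from a Random Sample of Gradients.\\ Unbiased Estimation and Minimax Rates for Sobol' Indices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated Poincar\'e chaos expansions give derivative-based lower bounds for Sobol' indices. We show that the truncation can be removed. For independent inputs with known, positive, $C^2$ densities on compact intervals, every unnormalized Sobol' index has an exactly unbiased estimator built on two or more i.i.d.\ runs of the model and its gradient. For the closed index of $k$ variables and a continuously differentiable model, the estimator has no tuning parameter and converges at rate $n^{-1/2}$ up to $k=8$. For $k\ge 9$ it converges at rate $n^{-4/k}$ to a stable law. We then find the minimax rate of every Sobol' index and Shapley effect, for a deterministic model of H\"older smoothness $s$ observed with its derivatives up to any order $m\le s$. Gradients improve this rate exactly when the order of the index exceeds $4s$. Finally, for Lipschitz models observed with gradients, an unbiased estimator with uniformly bounded variance exists if and only if the order is at most three, whatever the sample size $n\ge2$.
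\end{abstract}

\tableofcontents

\section{Introduction}

Sobol' indices \cite{Sobol} measure how the variance of a computer model is shared among its inputs. Their classical unbiased estimators require a special design, in which some coordinates are frozen while the others are resampled. Very often the analyst only has a plain Monte Carlo sample, produced for another purpose. When the code has an adjoint, this sample also contains the gradient at each point. The question studied here is what such a sample can tell about the Sobol' indices.

Roustant, Gamboa and Iooss \cite{RGI} expanded the model on the eigenfunctions of the Poincar\'e differential operator (PDO). Each coefficient is then an integral of a partial derivative, and a truncated Parseval formula bounds the indices from below. They left the statistical problem open. They pointed to the theory of quadratic functionals, and asked in particular for unbiased estimation with small samples. Later works \cite{Luthen,RLHS} fit the truncated expansion by sparse regression, and the truncation bias remains.

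Without derivatives, estimation from a single sample is well studied. The rate $n^{-1/2}$ is reached by rank statistics for one variable \cite{GGKL}, by nearest neighbors for groups of at most three variables \cite{DGLW}, and by high-order kernels for larger groups, under a smoothness assumption that grows with the group \cite{DGKLP}. These estimators are biased. The benchmark for a quadratic functional of a function of $k$ variables with smoothness $s$, observed with noise, is $n^{-1/2}+n^{-4s/(4s+k)}$ \cite{BR,Laurent,RTLV}. For Lipschitz functions, it gives the parametric rate up to $k=4$. Derivative data are known to improve nonparametric regression \cite{HY}, but we know of no optimality result for Sobol' indices estimated from an i.i.d.\ sample of gradients.

In this paper the $d$ inputs are independent, with known positive $C^2$ densities on compact intervals, and indices are not normalized. Each index has an \emph{order} $k\le d-1$. It is the size of the group for a closed index, and it is $d-1$ for a total index or a Shapley effect. We obtain the following results.
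\begin{itemize}
\item The whole Parseval series is the mean of an integrable function of two independent runs. This gives exactly unbiased estimators for any model in $H^1$ and any $n\ge2$ (Theorem~\ref{thm:parseval}). For a closed index and a bounded gradient, the error is $O(n^{-1/2}+n^{-4/k})$, with a constant free of $d$.
\item For a closed index and a $C^1$ model, the limit law is Gaussian for $k\le7$ and stable of index $k/(k-2)$ for $k\ge9$. It is the sum of the two for $k=8$ (Theorem~\ref{thm:limit}).
\item For a deterministic model of H\"older smoothness $s$, observed with its derivatives up to order $m\le s$, the minimax rate in fixed dimension is
\[
n^{-1/2-s/d}+n^{-\gamma},\qquad \gamma=\frac{4s\,(d+2s-2m)}{d\,(k+4s-4m)}
\]
(Theorem~\ref{thm:minimax}). For Lipschitz models with gradients, it is attained by an exactly unbiased estimator.
\item For Lipschitz models with gradients, $k\ge3$ and $n\ge2$, unbiased estimators can have a uniformly bounded moment of order $p$ if and only if $p<k/(k-2)$. With function values only and $s<d/2$, no Sobol' index has an unbiased estimator with uniformly bounded variance (Theorem~\ref{thm:unbiased} and Corollary~\ref{cor:unbiased}).
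\end{itemize}

Several ingredients are classical. The variance formula behind Theorem~\ref{thm:parseval} is the Helffer--Sj\"ostrand representation \cite{HS}. In one variable it reduces to Hoeffding's covariance identity, whose kernel was used in sensitivity analysis by Lamboni \cite{Lamboni}. What we add is that, applied to a conditional expectation, it needs only independent runs and first derivatives, and that the resulting $U$-statistic is optimal in the senses above. The derivation of stable limits from Poisson limits follows \cite{DDMS}. The minimax proofs use ideas from \cite{Bakhvalov,KNS,Laurent,RTLV}, and the link between unbiasedness and information bounds goes back to \cite{LB}. The main difficulty in our lower bounds is that the model has no noise. We create the noise inside the function class, at the scale of each design point.

Section~\ref{sec:background} sets the notation. Section~\ref{sec:parseval} gives the untruncated formula and the estimator, and Section~\ref{sec:limit} its limit distributions. Section~\ref{sec:minimax} is devoted to minimax rates, and Section~\ref{sec:unbiased} to the limits of unbiased estimation. Section~\ref{sec:examples} contains examples and Section~\ref{sec:further} some open questions.

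\section{Background on sensitivity analysis}\label{sec:background}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The input $X=(X_1,\dots,X_d)$ has law $\mu=\mu_1\otimes\dots\otimes\mu_d$. After an affine change of variables, each $\mu_i$ has a positive $C^2$ density $\rho_i$ on $[0,1]$. We write $\mu_I$ and $\rho_I$ for the law and the density of $X_I=(X_i)_{i\in I}$. Norms and inner products refer to $\mu$. The design $X^1,\dots,X^n$ is an i.i.d.\ sample from $\mu$.

For a model $h\in L^2(\mu)$ and $I\subseteq[d]$, put
\[
P_Ih=\E[h(X)\,|\,X_I]-\E h(X),\qquad D_I^\cl=\|P_Ih\|_2^2 .
\]
Thus $D_I^\cl$ is the closed Sobol' index of $I$, and $D=D_{[d]}^\cl$ is the variance of $h(X)$. All the usual indices are linear combinations of closed ones.

\begin{defi}
A \emph{variance-based index} is a functional $F(h)=\sum_{I\neq\emptyset} b_ID_I^\cl(h)$, with $b_I\ne0$ for at least one $I\ne[d]$. Its \emph{order} is $k=\max\{|I| : I\ne[d],\ b_I\ne0\}$.
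\end{defi}

The partial variance $D_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}D_J^\cl$ has order $\min(|I|,d-1)$. The total index $D_i^\tot=D-D^\cl_{[d]\setminus\{i\}}$ and the Shapley effects \cite{Owen} have order $d-1$. We shall also write $F(h)=\langle h,\mathcal Ah\rangle$ with $\mathcal A=\sum_Ib_IP_I$.

We now recall the PDO basis \cite{RBI,RGI}. The operator $L_if=(\rho_if')'/\rho_i$, with Neumann boundary conditions, has an orthonormal basis of eigenfunctions $(e_{i,\ell})_{\ell\ge0}$ in $L^2(\mu_i)$, with $e_{i,0}=1$. The eigenvalues of $-L_i$ are $0=\lambda_{i,0}<\lambda_{i,1}<\cdots$, and $\Poinc(\mu_i)=1/\lambda_{i,1}$ is the Poincar\'e constant. For $f\in H^1(\mu_i)$,
\begin{equation}\label{eq:weak}
\langle f',e_{i,\ell}'\rangle=\lambda_{i,\ell}\langle f,e_{i,\ell}\rangle .
\end{equation}
Hence the functions $e'_{i,\ell}/\sqrt{\lambda_{i,\ell}}$, $\ell\ge1$, are orthonormal. They form a basis of $L^2(\mu_i)$, because by \eqref{eq:weak} a function orthogonal to all of them has a constant primitive. For $\multi\in\N^I$ we set
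\[
e_\multi=\prod_{i\in I}e_{i,\ell_i},\qquad \lambda_\multi=\sum_{i\in I}\lambda_{i,\ell_i},\qquad c_\multi=\langle h,e_\multi\rangle .
\]
Parseval's formula reads $D_I^\cl=\sum_{\multi\in\N^I\setminus\{0\}}c_\multi^2$.

To end this section, we recall Hoeffding's decomposition. Let $H$ be a symmetric integrable kernel with mean $\theta$, and $H_1(x)=\E H(x,X)$. Then
\begin{equation}\label{eq:hoeffding}
U_n(H):=\binom n2^{-1}\sum_{a<b}H(X^a,X^b)=\theta+\frac2n\sum_{a}\big(H_1(X^a)-\theta\big)+R_n(H).
\end{equation}
The remainder is linear in $H$, and satisfies $\E|R_n(H)|\le4\|H\|_1$ and $\E R_n(H)^2\le\binom n2^{-1}\|H\|_2^2$.

\section{An untruncated Parseval formula}\label{sec:parseval}

The bounds of \cite{RGI} keep finitely many coefficients, each one computed from one partial derivative. Here we share $c_\multi^2$ among the partial derivatives, in proportion to the eigenvalues $\lambda_{i,\ell_i}$. With this choice the series sums to a positive and integrable kernel.

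\begin{defi}[Green kernels]
For $t>0$, let
\[
K_{i,t}(x,y)=\sum_{\ell\ge0}e^{-t\lambda_{i,\ell}}e_{i,\ell}(x)e_{i,\ell}(y),\qquad
\widetilde K_{i,t}(x,y)=\sum_{\ell\ge1}e^{-t\lambda_{i,\ell}}\frac{e'_{i,\ell}(x)e'_{i,\ell}(y)}{\lambda_{i,\ell}} .
\]
For $i\in I$, the \emph{Green kernel} $G_{I,i}$ is defined by
\[
G_{I,i}(x_I,y_I)=\int_0^\infty\widetilde K_{i,t}(x_i,y_i)\prod_{j\in I\setminus\{i\}}K_{j,t}(x_j,y_j)\,dt .
\]
\end{defi}

Only one-dimensional spectral problems are involved. In this section and the next one, $k=|I|$, and the constants $C,c$ depend only on $k$ and on $(\mu_i)_{i\in I}$.

\begin{prop}\label{prop:green}
The kernel $G_{I,i}$ is symmetric and non-negative. With $r=|x_I-y_I|$, it is bounded by $C$ if $k=1$, by $C(1+|\log r|)$ if $k=2$, and by $Cr^{2-k}$ if $k\ge3$. Moreover, for $k\ge3$, $x_I\in(0,1)^I$ and $z\ne0$,
\begin{equation}\label{eq:newton}
\lim_{r\to0}r^{k-2}G_{I,i}(x_I,x_I+rz)=\frac{c_k|z|^{2-k}}{\rho_I(x_I)},\qquad c_k=\frac{\Gamma(k/2-1)}{4\pi^{k/2}} .
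\end{equation}
\end{prop}

\begin{proof}
The kernel $K_{i,t}$ is the Neumann heat kernel of $L_i$ with respect to $\mu_i$. The functions $\rho_ie'_{i,\ell}/\sqrt{\lambda_{i,\ell}}$ form an orthonormal basis of $L^2(dx/\rho_i)$. They vanish at $0$ and $1$, and solve $\rho_i(g'/\rho_i)'=-\lambda_{i,\ell}\,g$. Thus $\rho_i(x)\rho_i(y)\widetilde K_{i,t}(x,y)$ is the Dirichlet heat kernel of this second operator with respect to $dx/\rho_i$.

Both operators are the second derivative plus a $C^1$ drift. The classical Gaussian bound \cite{Davies} and small-time asymptotics \cite{Molchanov} therefore apply. For $K\in\{K_{i,\cdot},\widetilde K_{i,\cdot}\}$, they give
\begin{gather*}
0\le K_t(x,y)\le Ct^{-1/2}e^{-c(x-y)^2/t}\qquad(0<t\le1),\\
\lim_{t\to0}\sqrt t\,K_t(x,x+z\sqrt t)=\frac{e^{-z^2/4}}{\sqrt{4\pi}\,\rho_i(x)}\qquad(0<x<1).
\end{gather*}
For $t\ge1$, the semigroup property gives $K_{i,t}\le C$ and $\widetilde K_{i,t}\le Ce^{-t\lambda_{i,1}}$. Integrating in $t$ proves the bounds. For \eqref{eq:newton}, put $t=r^2\theta$ and use dominated convergence, together with $\int_0^\infty(4\pi\theta)^{-k/2}e^{-|z|^2/4\theta}d\theta=c_k|z|^{2-k}$.
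\end{proof}

Our estimator of the closed index is
\begin{equation}\label{eq:estimator}
\widehat D_I^\cl=U_n(H),\qquad H(x,y)=\sum_{i\in I}\partial_ih(x)\,G_{I,i}(x_I,y_I)\,\partial_ih(y).
\end{equation}
We write $\nabla_Ih=(\partial_ih)_{i\in I}$, $\Poinc=\max_{i\in I}\Poinc(\mu_i)$ and $\Phi=\sum_{\multi\ne0}c_\multi e_\multi/\lambda_\multi$, the sum being over $\N^I$.

\begin{thm}[Unbiased estimation]\label{thm:parseval}
Let $h\in H^1(\mu)$. Then $H$ is integrable, and $\E\widehat D_I^\cl=D_I^\cl$ for every $n\ge2$. If moreover $|\nabla_Ih|\le\Lambda$, then
\begin{equation}\label{eq:risk}
\E\big|\widehat D_I^\cl-D_I^\cl\big|\le2\Lambda\sqrt{\frac{\Poinc D_I^\cl}{n}}+C\Lambda^2\varepsilon_{n,k},\qquad
\varepsilon_{n,k}=\begin{cases}n^{-1}&k\le3,\\ n^{-1}\sqrt{\log n}&k=4,\\ n^{-4/k}&k\ge5.\end{cases}
\end{equation}
In this case $\E|\widehat D_I^\cl|^p\le C_p\Lambda^{2p}$ for every $p\ge1$ such that $p(k-2)<k$.
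\end{thm}

\begin{proof}
Fix $i\in I$. The functions $\partial_ie_\multi/\sqrt{\lambda_{i,\ell_i}}$, with $\ell_i\ge1$, form an orthonormal basis of $L^2(\mu_I)$. The integrand defining $G_{I,i}$ is the kernel of the operator that multiplies them by $e^{-t\lambda_\multi}$. Hence $G_{I,i}$ is the kernel of the operator that multiplies them by $1/\lambda_\multi$, whose norm is $\Poinc(\mu_i)$. As the kernel is non-negative, we can apply this norm bound to $\E[\,|\partial_ih|\,|X_I]$. We get
\[
\|H\|_1\le\sum_{i\in I}\Poinc(\mu_i)\|\partial_ih\|_2^2<\infty .
\]
By \eqref{eq:weak}, the coefficients of $\E[\partial_ih\,|X_I]$ in the basis above are $\sqrt{\lambda_{i,\ell_i}}\,c_\multi$. Therefore
\[
\E H(X^1,X^2)=\sum_{i\in I}\sum_{\multi\ne0}\frac{\lambda_{i,\ell_i}}{\lambda_\multi}c_\multi^2=D_I^\cl,\qquad H_1(x)=\nabla_Ih(x)\cdot\nabla\Phi(x_I).
\]

Assume now that $|\nabla_Ih|\le\Lambda$. Since $\|\nabla\Phi\|_2^2=\sum_{\multi\neq 0} c_\multi^2/\lambda_\multi\le\Poinc D_I^\cl$, the linear term of \eqref{eq:hoeffding} gives the first term of \eqref{eq:risk}. By Proposition~\ref{prop:green}, $\|H\|_p\le C_p\Lambda^2$ when $p(k-2)<k$. This proves the moment bound, and also \eqref{eq:risk} for $k\le3$.

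For $k\ge4$, write $H=H^{\rm near}+H^{\rm far}$, according to whether $|x_I-y_I|\le r$ or not. Then
\begin{equation}\label{eq:split}
\sup_x\E|H^{\rm near}(x,X)|\le C\Lambda^2r^2,\qquad \|H^{\rm far}\|_2^2\le C\Lambda^4\int_r^{\sqrt k}t^{3-k}\,dt .
\end{equation}
With $r=n^{-2/k}$, we obtain $\E|R_n(H)|\le4\|H^{\rm near}\|_1+Cn^{-1}\|H^{\rm far}\|_2\le C\Lambda^2\varepsilon_{n,k}$.
\end{proof}

The sample variance is unbiased for $D$. By linearity, every variance-based index thus has an unbiased estimator as soon as $n\ge2$, and the same sample serves for all of them. Notice that the constants in \eqref{eq:risk} do not depend on $d$, and that $\widehat D_I^\cl$ is exactly zero when $h$ does not depend on $x_I$.

\paragraph{Case of uniform distributions.}
Let $g_t$ be the centered Gaussian density with variance $2t$. For the uniform law on $[0,1]$, the kernels $K_{i,t}$ and $\widetilde K_{i,t}$ are
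\[
\sum_{j\in\mathbb Z}\big[g_t(x-y+2j)\pm g_t(x+y+2j)\big],
\]
with the signs $+$ and $-$ respectively. For a single variable, the Green kernel is $\min(x,y)-xy$.

\begin{rem}
Sobol' indices are unchanged by the quantile transformation of each input. Theorem~\ref{thm:parseval} therefore extends to any continuous densities that are positive on an open interval, including the Cauchy one. The kernels are those of the uniform law, evaluated at the transformed points, and $\partial_ih$ is replaced by $\partial_ih/\rho_i$, both in \eqref{eq:estimator} and in the assumptions.
\end{rem}

\section{Limit distributions}\label{sec:limit}

For $k\ge5$, the remainder $R_n(H)$ is driven by the few pairs of runs that nearly coincide in the coordinates of $I$. To describe it, let $Y$ be a copy of $X$ with $Y_I=X_I$ and with its other coordinates drawn afresh. Set
\[
\Theta=\nabla_Ih(X)\cdot\nabla_Ih(Y),\qquad\alpha=\frac k{k-2},\qquad
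A_\pm=\frac{v_k}2(2c_k)^\alpha\,\E\big[\rho_I(X_I)^{1-\alpha}\,\Theta_\pm^\alpha\big],
\]
where $v_k$ is the volume of the unit ball of $\mathbb R^k$. Let $S$ be the centered $\alpha$-stable variable whose L\'evy measure gives mass $A_+t^{-\alpha}$ to $(t,\infty)$ and $A_-t^{-\alpha}$ to $(-\infty,-t)$. Let $N$ be an independent centered Gaussian variable with variance $4\,\Var(\nabla_Ih\cdot\nabla\Phi)$.

\begin{thm}[Limit laws]\label{thm:limit}
Let $h$ be $C^1$ on $[0,1]^d$. As $n\to\infty$, we have in distribution
\[
\begin{array}{ll}
\sqrt n\,(\widehat D_I^\cl-D_I^\cl)\to N&\text{if }k\le7,\\[2pt]
\sqrt n\,(\widehat D_I^\cl-D_I^\cl)\to N+S&\text{if }k=8,\\[2pt]
n^{4/k}(\widehat D_I^\cl-D_I^\cl)\to S&\text{if }k\ge9.
\end{array}
\]
\end{thm}

By continuity of the gradient, $S$ is non-degenerate as soon as $h$ depends on $x_I$.

\begin{proof}
The function $H_1$ is bounded by Proposition~\ref{prop:green}. Hence
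\[
N_n=\frac2{\sqrt n}\sum_a\big(H_1(X^a)-D_I^\cl\big)
\]
converges to $N$. For $k\le7$, we have $\sqrt n\,\varepsilon_{n,k}\to0$, which concludes. For $k\ge8$, it is enough to prove that $(N_n,n^{4/k}R_n(H))$ converges to $(N,S)$.

Fix $M>1$ and split $H$ as in \eqref{eq:split}, at $r=Mn^{-2/k}$. The variance of $n^{4/k}R_n(H^{\rm far})$ is $O(M^{4-k})$, uniformly in $n$. The linear term of $H^{\rm near}$ in \eqref{eq:hoeffding} is $O_P(r^2/\sqrt n)$. Thus
\[
n^{4/k}R_n(H^{\rm near})=W_n-\E W_n+o_P(1),
\]
where $W_n=\sum_{a<b}J_{ab}$ and $J_{ab}=n^{4/k}\binom n2^{-1}H^{\rm near}(X^a,X^b)$.

Call a pair \emph{near} if $|X_I^a-X_I^b|\le r$. Let $\varphi$ be continuous, with at most linear growth. We make the change of variables $y_I=x_I+n^{-2/k}z$. By \eqref{eq:newton} and dominated convergence,
\[
\binom n2\E\big[\varphi(J_{12})\one_{\{(1,2)\text{ near}\}}\big]\to
\frac12\,\E\int_{|z|\le M}\varphi\Big(\frac{2c_k|z|^{2-k}\Theta}{\rho_I(X_I)}\Big)\rho_I(X_I)\,dz=:\int\varphi\,d\nu_M .
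\]
Moreover $n^3\,\mathbb P\big((1,2)\text{ and }(1,3)\text{ are near}\big)=O(1/n)$. Under these two conditions, the marks $J_{ab}$ of the near pairs converge to a Poisson process with finite intensity $\nu_M$ (\cite{SB}, and \cite[Theorem 3.1]{DST} for the point process form). So $W_n-\E W_n$ converges to the centered compound Poisson variable $S_M$ with L\'evy measure $\nu_M$.

To get independence from $N$, fix $t\in\mathbb R$ and replace $\mu$ by the probability measure proportional to $e^{2tH_1/\sqrt n}\mu$. Its density with respect to $\mu$ tends to $1$ uniformly, so $W_n$ has the same limit under this law. Consequently, for $\varphi$ bounded and continuous,
\[
\E\big[e^{tN_n}\varphi(W_n-\E W_n)\big]\to\E[e^{tN}]\;\E\varphi(S_M).
\]
This proves joint convergence to independent limits.

Finally, let $M\to\infty$. Integration in $z$ shows that $\nu_M$ increases, away from $0$, to the L\'evy measure of $S$. Hence $S_M\to S$, while the far part becomes negligible.
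\end{proof}

\section{Minimax rates}\label{sec:minimax}

We now ask what the best estimator can achieve. Let $s>0$ and $q=\lceil s\rceil-1$. Denote by $\Cs$ the set of functions on $[0,1]^d$ whose derivatives of order at most $q$ are bounded by $1$, and whose derivatives of order $q$ are $(s-q)$-H\"older with constant $1$. Thus $\mathcal C^1$ is the unit ball of Lipschitz functions.

Let $m$ be an integer with $0\le m\le s$. An \emph{$m$-estimator} is a possibly randomized function of the exact data
\[
\big(X^a,\ \partial^\beta h(X^a):\ |\beta|\le m,\ 1\le a\le n\big).
\]
When $m=s$, these derivatives exist almost surely. The case $m=1$ is that of an adjoint code, and $m=0$ serves as a benchmark. From now on, constants may depend on $d,s,m,\mu$ and $F$.

\begin{thm}[Minimax rate]\label{thm:minimax}
Let $F$ be a variance-based index of order $k$. For $n\ge4$,
\[
\inf_{T}\ \sup_{h\in\Cs}\ \E|T-F(h)|\ \asymp\ n^{-1/2-s/d}+n^{-\gamma},\qquad
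\gamma=\frac{4s\,(d+2s-2m)}{d\,(k+4s-4m)},
\]
where the infimum is over all $m$-estimators.
\end{thm}

A direct computation shows that
\begin{equation}\label{eq:regime}
\gamma<\frac12+\frac sd\iff k(d+2s)>4d(s+m)+8s(s-m).
\end{equation}
Moreover, $\gamma$ is increasing in $m$ and decreasing in $k$. This gives the first two parts of the next corollary. The third one is proved at the end of Section~\ref{sec:upper}.

\begin{cor}\label{cor:minimax}
\begin{enumerate}
\item The minimax risk is $O(n^{-1/2})$ if and only if $k\le4(s+m)+16s(s-m)/d$.
\item For $s\ge1$, observing gradients improves the minimax rate if and only if $k>4s$.
\item For $s=m=1$, the rate is $n^{-1/2-1/d}+n^{-4/k}$, and it is attained by an exactly unbiased estimator. For a closed index with $k\ge8$, the estimator \eqref{eq:estimator} itself attains it.
\end{enumerate}
\end{cor}

In large dimension, each observed order of derivation thus moves the root-$n$ threshold as much as one more degree of smoothness would.

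In the proofs, $\delta_0=2^{-j_0}$ is the largest dyadic number not exceeding $\min(n^{-1/d},1/16)$, and $\sigma=s-m$.

\subsection{Upper bound}\label{sec:upper}

\paragraph{A pilot model.}
Split the sample into two halves. Let $g$ be the function of least $L^2$ norm among the elements of $\Cs$ that agree with $h$ on the first half. These elements form a non-empty compact convex set. Put $f=h-g\in2\Cs$. We claim that
\begin{equation}\label{eq:pilot}
\E\|\partial^\beta f\|_4^4\le C\delta_0^{4(s-|\beta|)},\qquad|\beta|\le m .
\end{equation}
This is clear if $|\beta|=s$. Otherwise, take a cube $Q$ of side $\delta$, and divide it into $N_0^d$ equal subcubes. Suppose that each of them contains a point of the first half, hence a zero of $f$. The Taylor polynomial $T_Q$ of $f$, of degree $q$, satisfies $|f-T_Q|\le C\delta^s$ on $Q$. If $N_0$ is a large enough constant, Markov's inequality for polynomials bounds $\sup_Q|T_Q|$ by twice the maximum of $|T_Q|$ on these zeros. Hence $\sup_Q|T_Q|\le C\delta^s$, and then $|\partial^\beta f|\le C\delta^{s-|\beta|}$ on $Q$.

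For a fixed point $x$, the dyadic cube of side $\delta$ containing $x$ has an empty subcube with probability at most $Ce^{-cn\delta^d}$. Summing over dyadic $\delta\ge\delta_0$ gives $\E|\partial^\beta f(x)|^4\le C\delta_0^{4(s-|\beta|)}$, and \eqref{eq:pilot} follows.

We now condition on the first half, and use the second one, on which the derivatives of $f$ are known. Write
\begin{equation}\label{eq:expand}
F(h)=F(g)+2\langle f,\mathcal Ag\rangle+\sum_Ib_ID_I^\cl(f).
\end{equation}
The first term is known. As $\mathcal Ag$ is bounded, an empirical mean estimates the second one with error $Cn^{-1/2}\|f\|_2$. The variance of $f$ and $(\E f)^2$ have unbiased estimators with error $Cn^{-1/2}\|f\|_4^2$. By \eqref{eq:pilot}, all these errors are $O(n^{-1/2-s/d})$ on average. The same argument shows that $D$ can be estimated at this rate.

It remains to estimate $\|\bar f\|_2^2$, where $\bar f=\E[f|X_I]$ and $|I|\le k$. Since $\gamma$ is decreasing in $k$, we may assume that $|I|=k$.

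\paragraph{Localized coefficients.}
Let $\Pi_j$ be the orthogonal projection of $L^2(\mu_I)$ onto the piecewise polynomials of degree $q$ on dyadic cubes of side $2^{-j}$. The range of $\Pi_{j+1}-\Pi_j$ has an orthonormal basis with a bounded number of functions $\psi$ per cube $R$ of side $2^{-j}$. Each $\psi$ is supported in $R$ and is orthogonal to the polynomials of degree $q$. It satisfies
\[
\|\psi\|_\infty\le C2^{jk/2},\qquad|\langle\bar f,\psi\rangle|\le C2^{-js-jk/2}.
\]
As $q\ge m-1$, the Poincar\'e inequality of order $m$ in $L^1(R)$ gives
\[
|\langle\varphi,\psi\rangle|\le C2^{jk/2-jm}\|\nabla^m\varphi\|_{L^1(R)}
\]
for every $\varphi\in W^{m,1}(R)$. By the Hahn--Banach theorem, there is a tensor field $\Psi$, supported in $R$, such that
\[
\langle\varphi,\psi\rangle=\langle\nabla^m\varphi,\Psi\rangle,\qquad\|\Psi\|_\infty\le C2^{jk/2-jm}.
\]
Consider the kernel
\[
H^j(x,y)=\sum_\psi\big(\nabla_I^mf(x)\cdot\Psi(x_I)\big)\big(\nabla_I^mf(y)\cdot\Psi(y_I)\big).
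\]
Its mean is $\|(\Pi_{j+1}-\Pi_j)\bar f\|_2^2\le C2^{-2js}$. It vanishes unless $x_I$ and $y_I$ lie in the same cube, so that
\[
|H^j_1(x)|\le C2^{-j(s+m)}|\nabla_I^mf(x)|,\qquad\|H^j\|_2^2\le C2^{j(k-4m)}\|\nabla_I^mf\|_4^4 .
\]
By \eqref{eq:hoeffding} and \eqref{eq:pilot}, the mean error of the associated $U$-statistic is at most
\begin{equation}\label{eq:level}
Cn^{-1/2}2^{-j(s+m)}\delta_0^{\sigma}+Cn^{-1}2^{j(k/2-2m)}\delta_0^{2\sigma}.
\end{equation}
We estimate $\|\Pi_{j_0}\bar f\|_2^2$ in the same way from the values of $f$, using a local orthonormal basis of the range of $\Pi_{j_0}$. Since $\Pi_{j_0}\bar f$ is bounded, the error is at most $Cn^{-1/2}\delta_0^s+Cn^{-1}\delta_0^{2s-k/2}$.

\paragraph{Choice of the resolution.}
We add the estimators of the levels $j_0\le j<j_1$, where $M=2^{j_1}\ge2^{j_0}$ satisfies
\begin{equation}\label{eq:M}
M^{k+4\sigma}\asymp n^2\delta_0^{-4\sigma},\qquad\text{that is,}\qquad M^{-2s}\asymp n^{-\gamma}.
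\end{equation}
This is possible because $\gamma/(2s)>1/d$. The omitted levels contribute $O(M^{-2s})$. The first terms of \eqref{eq:level} add up to $O(n^{-1/2}\delta_0^{2s})$. The second terms form a geometric sequence of length $O(\log n)$. It starts at order $n^{-1}\delta_0^{2s-k/2}\le Cn^{-1/2}\delta_0^{2s}$ and ends at order $M^{-2s}$. Its sum is thus $O(n^{-1/2}\delta_0^{2s}\log n+M^{-2s})$. The total error is $O(n^{-1/2-s/d}+n^{-\gamma})$, which proves the upper bound. \qed

\begin{proof}[Proof of Corollary~\ref{cor:minimax}, part 3]
In \eqref{eq:expand}, estimate each $D_I^\cl(f)$, $I\ne[d]$, by \eqref{eq:estimator} applied to $f$ on the second half. The resulting estimator is unbiased given the first half. By \eqref{eq:risk} and \eqref{eq:pilot}, its error is $O(n^{-1/2-1/d}+\max_{j\le k}\varepsilon_{n,j})$. Since $k<d$, this is $O(n^{-1/2-1/d}+n^{-4/k})$. The last assertion follows from \eqref{eq:risk}.
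\end{proof}

\subsection{A random model that hides small perturbations}\label{sec:noise}

The following construction is used here and in Section~\ref{sec:unbiased}. Fix $s'>s$. For each dyadic cube $Q$ of side $\delta_Q\le\delta_0$ and center $x_Q$, and each $|\beta|\le m$, choose a smooth function $\chi_{Q,\beta}$ such that:
\begin{itemize}
\item it equals $((x-x_Q)/\delta_Q)^\beta$ on $Q$, and vanishes outside the tripled cube $3Q$;
\item its derivatives of order $j$ are $O(\delta_Q^{-j})$;
\item its integral with respect to $\mu_i$ in the single variable $x_i$ is zero, for every $i$.
\end{itemize}
A tensor product will do. In one variable, cut off the monomial and subtract a bounded multiple of a bump carried by an adjacent interval. Now set
\[
\eta=\epsilon\,\delta_0^s\sum_Q(\delta_Q/\delta_0)^{s'}\sum_{|\beta|\le m}z_{Q,\beta}\,\chi_{Q,\beta}.
\]
The cubes of side $\delta$ contribute $O(\epsilon(\delta/\delta_0)^{s'-s})$ to the H\"older norm. So we can fix $\epsilon>0$, independent of $n$, such that $\eta\in\frac12\Cs$ whenever all $|z_{Q,\beta}|\le2$. Notice that $P_J\eta=0$ for every $J\ne[d]$.

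The $z_{Q,\beta}$ are drawn independently with density $\kappa(z)\propto e^{-1/(1-z^2)}$ on $(-1,1)$. Its score $\kappa'/\kappa$ has moments of all orders. We also write $\kappa$ for its tensor powers.

Given the design, let $\delta_a$ be the largest dyadic number $\le\delta_0$ such that no other design point lies within sup-distance $2\delta_a$ of $X^a$. Let $Q_a$ be the dyadic cube of side $\delta_a$ containing $X^a$. Put $Z_a=(z_{Q_a,\beta})_\beta$ and $Z=(Z_1,\dots,Z_n)$. Let $\omega$ denote the design together with all the other coefficients of $\eta$. Given $\omega$, the vector $Z$ has density $\kappa$.

\begin{prop}\label{prop:noise}
\begin{enumerate}
\item Let $f$ be smooth. Given $\omega$, the data of the model $\eta+f$ are those of the model $\eta$ with each $Z_a$ replaced by $Z_a+v_a(f)$. The shift is linear in $f$, and
\begin{equation}\label{eq:shift}
|v_a(f)|\le C\delta_0^{-s}(\delta_0/\delta_a)^{s'}\max_{|\beta|\le m}\delta_0^{|\beta|}|\partial^\beta f(X^a)| .
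\end{equation}
\item Let $0<t<d$. On the event $|X^a-X^b|_\infty\ge1/2$,
\begin{equation}\label{eq:spacing}
\E\big[(\delta_0/\delta_a)^t(\delta_0/\delta_b)^t\,\big|\,X^a,X^b\big]\le C_t .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The cube $3Q_a$ contains no other design point, so $Z_a$ affects the data at $X^a$ only. The vector $(\delta_a^{|\beta|}\partial^\beta\eta(X^a))_{|\beta|\le m}$ is an affine function of $Z_a$. Its linear part is $\epsilon\delta_0^s(\delta_a/\delta_0)^{s'}$ times a triangular matrix with bounded entries and with diagonal entries $\beta!$. Inverting it gives the first part.

For the second one, the definition of $\delta_a$ gives
\[
(\delta_0/\delta_a)^t\le1+\sum_{a'\ne a}\Big(\frac{4\delta_0}{|X^{a'}-X^a|_\infty}\Big)^t\one_{\{|X^{a'}-X^a|_\infty\le2\delta_0\}}.
\]
The term $a'=b$ vanishes. Each other term has conditional mean at most $C_t\delta_0^d\le C_t/n$. No index $a'$ contributes both to the sum for $a$ and to the sum for $b$. Expanding the product and using independence, we obtain \eqref{eq:spacing}.
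\end{proof}

We also need perturbations. Choose $I\ne[d]$ with $|I|=k$ and $b_I\ne0$, and choose $i_0\notin I$. Let $\psi_1,\psi_2$ be smooth functions of $x_{i_0}$ with mean $1$, supported in $[0,1/4]$ and $[3/4,1]$ respectively.

For each dyadic cube $R\subseteq[0,1]^I$ of side $2^{-j}$, let $\phi_R$ be a smooth tensor product supported in $R$, whose factors are centered. We take it with $|\partial^\beta\phi_R|\le C_\beta2^{j|\beta|}$ and $\|\phi_R\|_2^2\asymp2^{-jk}$. Put
\[
f_R=\phi_R\psi_1,\qquad g_R=\phi_R\psi_2 .
\]
These two functions are centered and have disjoint supports. We have $P_If_R=P_Ig_R=\phi_R$, and $P_Jf_R=P_Jg_R=0$ unless $J\supseteq I$. By definition of the order, $b_J=0$ when $I\subsetneq J\ne[d]$. Therefore
\begin{equation}\label{eq:cross}
\langle f_R,\mathcal Ag_R\rangle=b_I\|\phi_R\|_2^2,\qquad\text{and}\qquad\sum_{R\text{ of side }2^{-j}}\|\phi_R\|_2^2\asymp1 .
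\end{equation}

\subsection{Lower bound}

\paragraph{The first term.}
We follow Bakhvalov's argument \cite{Bakhvalov}. Since $\mathcal A\ne0$, there are a smooth $h_0\in\frac12\Cs$ and a cube $Q_0$ on which $\mathcal Ah_0\ge2c>0$. Divide $Q_0$ into equal subcubes, whose number is at least $2n$ and at most $Cn$. Put on each of them a non-negative bump $B_Q$ of height $\epsilon'n^{-s/d}$, with $\epsilon'$ a small constant. Let $h=h_0+\sum_Q\xi_QB_Q\in\Cs$, with independent random signs $\xi_Q$.

Given the design, write $h=g+f$, where $f$ collects the bumps of the unvisited subcubes. There are at least $n$ of them. The models $g+f$ and $g-f$ are equally likely and give the same data, and
\[
F(g+f)-F(g-f)=4\sum_{Q\text{ unvisited}}\xi_Q\langle B_Q,\mathcal Ag\rangle .
\]
As $\mathcal A$ is bounded on $L^\infty$, we have $\mathcal Ag\ge c$ on $Q_0$ for small $\epsilon'$. Each coefficient is then at least $c'n^{-1-s/d}$. By Khintchine's inequality, the risk is at least $c''n^{-1/2-s/d}$.

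\paragraph{The second term.}
We may assume that $\gamma<1/2+s/d$ and that $n$ is large. The variance $D$ can then be estimated with error $o(n^{-\gamma})$, so we may also assume that $b_{[d]}=0$. By \eqref{eq:regime} and $k<d$, we have $d>2s$. We apply Section~\ref{sec:noise} with $s<s'<d/2$.

Let $M\ge1/\delta_0$ be a power of two. Consider the two random models
\[
h^\pm=\eta+\epsilon'M^{-s}\sum_{R\text{ of side }1/M}\xi_R\,(f_R\pm g_R),
\]
with independent random signs $\xi_R$. They belong to $\Cs$ if $\epsilon'$ is a small constant. We have $F(h^-)=0$, whereas $F(h^+)$ is a deterministic number with $|F(h^+)|\asymp M^{-2s}$.

We bound the squared Hellinger distance $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ between the two laws of the data. Revealing $\omega$ can only increase it. Given $\omega$, we observe the shifted vectors $Z_a$, and these are independent across the cubes $R$ containing $X_I^a$.

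Fix $R$. Let $\mathcal G_1$ and $\mathcal G_2$ be the sets of indices $a$ such that $X^a$ lies in the support of $f_R$ and of $g_R$ respectively. The other points above $R$ have the same law under both models. Let $p_{l,\pm}$ be the density of the vectors of $\mathcal G_l$ when the corresponding perturbation has sign $\pm$. Put
\[
\bar p_l=\frac{p_{l,+}+p_{l,-}}2,\qquad t_l=\frac{p_{l,+}-p_{l,-}}{p_{l,+}+p_{l,-}}.
\]
After averaging over $\xi_R$, the joint density under $h^\pm$ is exactly $\bar p_1\bar p_2(1\pm t_1t_2)$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, the contribution of $R$ is at most $2\int t_1^2\bar p_1\int t_2^2\bar p_2$. Now $\kappa$ has finite Fisher information, so \eqref{eq:shift} gives
\[
\int t_l^2\bar p_l\le\mathsf H^2(p_{l,+},p_{l,-})\le C(M\delta_0)^{-2\sigma}\sum_{a\in\mathcal G_l}(\delta_0/\delta_a)^{2s'} .
\]
We sum over $R$, by subadditivity of $\mathsf H^2$, and we average over $\omega$. Two given points lie above the same $R$ with probability at most $CM^{-k}$. Points of $\mathcal G_1$ and $\mathcal G_2$ are at distance at least $1/2$, so \eqref{eq:spacing} applies with $t=2s'$. We obtain
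\[
\mathsf H^2\le Cn^2M^{-k}(M\delta_0)^{-4\sigma}.
\]
Choose $M$ as in \eqref{eq:M}, with a large enough constant. The total variation distance is then at most $1/2$. By Le Cam's two-point inequality, the risk is at least $|F(h^+)|/8\ge cn^{-\gamma}$. This completes the proof of Theorem~\ref{thm:minimax}. \qed

\section{The limits of unbiased estimation}\label{sec:unbiased}

The estimator \eqref{eq:estimator} is heavy-tailed when $k$ is large. One might hope to cure this, while remaining unbiased, by using the function values or statistics of higher degree. The next result shows that it is impossible.

\begin{thm}[Moments of unbiased estimators]\label{thm:unbiased}
Let $F$ be a variance-based index of order $k$. Let $1<p<\infty$ and $p'=p/(p-1)$. Assume that
\[
k\ge2mp'\qquad\text{and}\qquad m\le s<d/p' .
\]
Then, for every $n\ge1$, there is no $m$-estimator $T$ such that $\E T=F(h)$ for all $h\in\Cs$ and $\sup_{h\in\Cs}\E|T|^p<\infty$.
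\end{thm}

\begin{proof}
Suppose that $T$ exists. Averaging over its randomization, we may assume that it is a function of the data. Here $n$ is fixed, and constants may depend on it. We apply Section~\ref{sec:noise} with $s<s'<d/p'$. Write $T(\omega,Z)$ for the value of the estimator on the model $\eta$, and define the score
\[
\mathcal S(f)=-\sum_av_a(f)\cdot\nabla\log\kappa(Z_a).
\]
The first step is to prove that, for every dyadic cube $R$,
\begin{equation}\label{eq:score}
2b_I\|\phi_R\|_2^2=\E\big[T(\omega,Z)\,\mathcal S(f_R)\,\mathcal S(g_R)\big].
\end{equation}
For small $t_1,t_2$, the model $\eta+t_1f_R+t_2g_R$ lies in $\Cs$. By unbiasedness and Proposition~\ref{prop:noise},
\begin{equation}\label{eq:unb}
\E F(\eta+t_1f_R+t_2g_R)=\E\int T(\omega,z)\,\kappa\big(z-t_1v(f_R)-t_2v(g_R)\big)\,dz .
\end{equation}
The left side is a quadratic polynomial in $(t_1,t_2)$. By \eqref{eq:cross}, its mixed derivative is $2b_I\|\phi_R\|_2^2$. The shifts $v(f_R)$ and $v(g_R)$ act on different design points. Hence the mixed derivative of the density on the right is this density times the product of the two scores, evaluated at the shifted point. This product belongs to $L^{p'}$, by \eqref{eq:shift} and \eqref{eq:spacing}.

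To justify the differentiation, take the mixed difference of \eqref{eq:unb} on the square $[0,t]^2$, divided by $t^2$. Let $\Omega_\delta$ be the event that all $\delta_a\ge\delta$. By H\"older's inequality under each shifted law, the contribution of its complement is at most
\[
C\,\big\|\mathcal S(f_R)\mathcal S(g_R)\one_{\Omega_\delta^c}\big\|_{p'},
\]
uniformly in small $t$. This tends to zero with $\delta$.

On $\Omega_\delta$ the shifts are bounded, so for small $t$ only points $z$ with coordinates in $[-2,2]$ are involved. The function $\one_{\Omega_\delta}T(\omega,z)$ is integrable over this box. Indeed, we may give the uniform law on $[-2,2]$ to the finitely many coefficients $z_{Q,\beta}$ with $\delta_Q\ge\delta$. The model stays in $\Cs$, and this law dominates $\kappa$. Dominated convergence therefore applies on $\Omega_\delta$. Letting $t\to0$ and then $\delta\to0$ proves \eqref{eq:score}.

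We now sum \eqref{eq:score} over all cubes of sides $2^{-1},\dots,2^{-L}$. Put $V_L=\sum_R\mathcal S(f_R)\mathcal S(g_R)$. By \eqref{eq:cross} and H\"older's inequality,
\begin{equation}\label{eq:contradiction}
cL\le\|T\|_p\,\|V_L\|_{p'}.
\end{equation}
Let $j_{ab}$ be the largest $j\le L$ such that $X_I^a$ and $X_I^b$ lie in the same dyadic cube of side $2^{-j}$. Let $\zeta_a=\delta_a^{-s'}|\nabla\log\kappa(Z_a)|$. By \eqref{eq:shift},
\[
|V_L|\le C\sum_{a\ne b}\zeta_a\zeta_b\,\one_{\{|X^a-X^b|_\infty\ge1/2\}}\sum_{j=1}^{j_{ab}}2^{2mj}.
\]
We have $\mathbb P(j_{ab}\ge j)\le C2^{-jk}$. Using \eqref{eq:spacing} with $t=s'p'<d$, and then $k\ge2mp'$, we get
\[
\E|V_L|^{p'}\le C\sum_{j=1}^L2^{-jk}\Big(\sum_{l=1}^j2^{2ml}\Big)^{p'}\le CL .
\]
Thus \eqref{eq:contradiction} gives $L\le CL^{1/p'}$ for every $L$. This is absurd, since $p'>1$.
\end{proof}

\begin{cor}\label{cor:unbiased}
Let $F$ be a variance-based index of order $k$, and let $n\ge2$.
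\begin{enumerate}
\item For Lipschitz models observed with gradients ($s=m=1$) and $1<p<\infty$, an unbiased estimator with uniformly bounded $p$-th moment exists if and only if $p(k-2)<k$.
\item For $m=1$ and $1\le s<d/2$, an unbiased estimator with uniformly bounded variance on $\Cs$ exists if and only if $k\le3$.
\item For $m=0$ and $s<d/2$, there is no such estimator, even for $k=1$.
\end{enumerate}
\end{cor}

\begin{proof}
Existence follows from Theorem~\ref{thm:parseval}. In the first part, $p(k-2)\ge k$ means $k\ge2p'$. It implies $1<d/p'$, so Theorem~\ref{thm:unbiased} applies. For the other parts, take $p=2$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A polynomial function with interaction}

\begin{example}
Let $h(x)=x_1+ax_1x_2$, with uniform inputs on $[-1/2,1/2]$, as in \cite{RGI}. For $I=\{1\}$, the kernel \eqref{eq:estimator} is
\[
H(x,y)=(1+ax_2)(1+ay_2)\big(\min(x_1,y_1)+\tfrac12\big)\big(\tfrac12-\max(x_1,y_1)\big).
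\]
Its mean is $1/12=D_1$.
\end{example}

Keeping only the first eigenfunction in $G_{\{1\},1}$ gives the mean $8/\pi^4$, which is the lower bound of \cite{RGI}. The full kernel uses the same runs and removes the gap. For $I=\{2\}$, the kernel is $a^2x_1y_1G_{\{2\},2}(x_2,y_2)$, with mean zero. Subtracting its $U$-statistic from the sample variance gives an unbiased estimator of $D_1^\tot=1/12+a^2/144$.

\subsection{Rates for Lipschitz models}

Table~\ref{tab:rates} gives the minimax exponents for $s=1$, in the dimensions of the two applications of \cite{RGI}. Gradients help most for groups of intermediate size. For total indices, the rate $n^{-1/2}$ is attainable if and only if $d\le7$ without gradients, and $d\le9$ with them. In large dimension the rate for total indices remains $n^{-4/(d-1)}$. No treatment of an i.i.d.\ sample of gradients can therefore avoid the curse of dimensionality on this class.

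\begin{table}[ht]
\centering
\begin{tabular}{|c|l|c|c|}\hline
$d$&Index&Values only&Values and gradients\\ \hline
$8$&total ($k=7$)&$5/11$&$4/7$\\ \hline
$20$&closed, $k=2$&$11/20$&$11/20$\\ \hline
$20$&closed, $k=6$&$11/25$&$11/20$\\ \hline
$20$&closed, $k=8$&$11/30$&$1/2$\\ \hline
$20$&total ($k=19$)&$22/115$&$4/19$\\ \hline
\end{tabular}
\caption{Exponent $e$ of the minimax rate $n^{-e}$ on the unit Lipschitz ball.}
\label{tab:rates}
\end{table}

\section{Further works}\label{sec:further}

We have summed the Parseval series of a Poincar\'e chaos into a two-point kernel, and determined what can and cannot be estimated from an i.i.d.\ sample of derivatives. Several questions remain. First, the input law is assumed to be known, and the effect of estimating the marginals should be studied. Second, Theorem~\ref{thm:unbiased} does not cover $s\ge d/p'$, where clusters of design points may reveal derivatives of higher order. Third, the estimator of Section~\ref{sec:upper} uses the smoothness $s$ and a pilot model that is costly to compute, so an adaptive and practical version is desirable. Finally, we have not tested the estimator \eqref{eq:estimator} numerically. For $k\ge8$, confidence intervals should take the stable component of Theorem~\ref{thm:limit} into account.

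\end{document}
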